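# MINIMAX RATES FOR IDENTIFYING TIME-VARYING LINEAR SYSTEMS, WITH AND WITHOUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

A scalar linear differential equation of known order $p$ on $[0,1]$ has coefficients lying in a known Hölder ball of exponent $\alpha$. The system may be run $m$ times, with bounded inputs and initial states chosen by the experimenter. Each solution is observed in Gaussian noise at $n$ equally spaced points. The objective is to estimate all the coefficients in the uniform norm. Let $q=\max(p-m,0)$.

We show that when the inputs may depend on past observations, the minimax risk is of exact order $(\log n/n)^{\alpha/(2\alpha+2p+2q+1)}$. For inputs chosen in advance, possibly at random, we determine the minimax exponent. Such inputs attain the feedback rate if $\alpha>q-3/2$, and lose a power of $n$ if $\alpha<q-3/2$. If $\alpha<q/2-1$, their risk decreases at best like a power of $1/\log n$, so that feedback reduces the required sample size from exponential to polynomial.

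*AMS 2020 subject classifications.* 62G08, 62C20, 62L05, 93B30.
*Key words and phrases.* System identification, derivatives of regression functions, input design, feedback, minimax rates.

**1. Introduction.** Let $w$ satisfy

$$w^{(p)}(t)+\sum_{j=0}^{p-1}\theta_j(t)\,w^{(j)}(t)=u(t),\qquad 0\le t\le1.\tag{1}$$

We call $u$ the input and $x=(w,\dots,w^{(p-1)})$ the state. The system is run $m$ times, giving solutions $w_1,\dots,w_m$. The identification problem is to infer $\theta=(\theta_0,\dots,\theta_{p-1})$ from

$$Y_{ki}=w_k(i/n)+N_{ki},\qquad 1\le k\le m,\quad 1\le i\le n.$$

A *design* is a possibly randomized rule for choosing the inputs and initial states. It is *open-loop* if it makes no use of the observations. In a *feedback* design the runs are made one after another, and each choice may depend on all observations already taken.

Schuster and Yakowitz (1979) proved uniform convergence of the derivatives of kernel regression estimators, partly with this problem in view. For $p=1$ they proposed a ratio of such estimators. They remarked that higher order systems could be identified from solutions with different forcing functions, and they left the question of efficiency open. We ask how much accuracy a given number of forcing functions can deliver, and how they should be chosen. The main case is $m<p$, since a system that varies in time can often be run only once. There are then more unknown functions than observed ones.

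Two-step estimators for first order equations were analysed by Chen and Wu (2008). Methods for identifying time-varying systems have been developed by Pillonetto (2008), Lataire and Pintelon (2011) and Lataire, Pintelon, Piga and Tóth (2017). Identifiability of a time-varying channel from one input goes back to Kailath (1962); see Pfander and Walnut (2006). Boullé, Halikias, Otto and Townsend (2026) study identifiability from one input for systems built from a prescribed dictionary. Schötz and Siebel (2024) give lower bounds for estimating autonomous vector fields. For time-invariant linear systems, adaptive input design improves the factor multiplying the parametric rate (Wagenmaker and Jamieson (2020)). In regression over Hölder classes, adaptive sampling does not improve the rate (Castro, Willett and Nowak (2005)). We know of no earlier minimax rate for (1) with $m<p$.

Our results are obtained under three assumptions.

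(i) $\theta$ is the same in all runs and lies in $\Theta=\{\theta:\max_j\|\theta_j\|_{C^\alpha}\le R\}$, where $p$, $\alpha>0$ and $R>0$ are known. Here $C^\alpha$ consists of the functions on $[0,1]$ whose derivative of order $k=\lceil\alpha\rceil-1$ is Hölder continuous with exponent $\alpha-k$.

(ii) The inputs are measurable, $|u|\le1$, and the initial states lie in $[-1,1]^p$. Both are known exactly.

(iii) The $N_{ki}$ are independent standard normal variables.

Let $r_n^F$ be the infimum, over feedback designs and estimators $\hat\theta$, of

$$\sup_{\theta\in\Theta}E\max_j\sup_t|\hat\theta_j(t)-\theta_j(t)|.$$

Let $r_n^O\ge r_n^F$ be the same infimum over open-loop designs. Put $q=\max(p-m,0)$ and

$$\gamma_F=\frac{\alpha}{2\alpha+2p+2q+1},\qquad \gamma_O=\frac{\alpha\,(2\alpha+2-q)_+}{(2\alpha+1)(2\alpha+2+p)}.$$

We prove that, as $n\to\infty$ with $p,m,\alpha,R$ fixed,

$$r_n^F\asymp(\log n/n)^{\gamma_F}\qquad\text{for every }\alpha>0,\tag{2}$$

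$$r_n^O\asymp(\log n/n)^{\gamma_F}\qquad\text{if }\alpha>q-3/2,\tag{3}$$

$$r_n^O=n^{-\gamma_O+o(1)}\qquad\text{if }\alpha\le q-3/2,\tag{4}$$

$$r_n^O\ge(\log n)^{-C}\ \text{ for some }C\qquad\text{if }\alpha<q/2-1.\tag{5}$$

The two exponents agree at $\alpha=q-3/2$, and $\gamma_O<\gamma_F$ below that value. For $m\ge p$, (2) is the rate of Stone (1982) for a $p$th derivative, as one would expect.

The gap has a simple source. With fewer than $p$ runs, the coefficients can be separated only by making the solution oscillate rapidly, and a bounded input makes rapid oscillations small. A rough coefficient converts part of each oscillation into a slow drift. This drift, multiplied by another rough coefficient, imitates the signal being sought. Feedback can cancel the drift, but an input fixed in advance cannot.

Section 2 contains the upper bounds. Sections 3 and 4 contain the lower bounds, and Section 5 draws some consequences.

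**2. Convergence rates for kernel estimators with designed inputs.** Throughout, $n$ is large, and $C,c$ are positive constants that depend only on $p,m,\alpha,R$ and may change from line to line. A solution of (1) with $u=0$ is called *free*. If $u\in C^\alpha$, Gronwall's inequality and (1) give

$$\|w\|_{C^{p+\alpha}}\le C(|x(t)|+\|u\|_{C^\alpha})\qquad\text{for every }t.$$

Fix an integer $A>p+\alpha$. For each integer $a\ge0$, choose $k_a\in C_c^\infty(a,a+1)$ with $\int\tau^lk_a(\tau)\,d\tau=\delta_{l0}$ for $0\le l\le A$. For one run and a bandwidth $h$, the *reading at $t$ from the interval* $[t+ah,t+(a+1)h]$ consists of the numbers

$$\hat w^{(j)}=\frac{(-1)^j}{nh^{j+1}}\sum_iY_i\,k_a^{(j)}\Big(\frac{i/n-t}{h}\Big),\qquad0\le j\le p.$$

These are the derivatives of the estimator of Priestley and Chao (1972), with a one-sided kernel. Put $\nu=h^{-p}(\log n/(nh))^{1/2}$.

LEMMA 1. *Let $a\le C$ and $\nu\le h^\alpha$. Suppose $w$ coincides on $[t+ah,t+(a+1)h]$ with some $f\in C^{p+\alpha}$. Then*

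$$h^{j-p}\big(\hat w^{(j)}-f^{(j)}(t)\big)=\ell_j(f)+G_j.$$

*Here $\ell_j$ is a nonrandom linear functional with $|\ell_j(f)|\le Ch^\alpha\|f\|_{C^{p+\alpha}}$, and $G_j$ is a fixed linear combination of the noise variables, of variance at most $C\nu^2/\log n$.*

PROOF. The variance is computed directly. Replacing the noiseless sum by an integral changes the left side by at most $C\|f\|_{C^{p+\alpha}}/(nh^{p+1})$, and $1/(nh^{p+1})\le\nu^2\le h^\alpha$. After integration by parts the integral is $\int k_a(\tau)f^{(j)}(t+h\tau)\,d\tau$. Taylor's formula completes the proof. ∎

We shall make $O(n)$ readings, at predetermined places. Outside an event of probability $O(1/n)$, all the $G_j$ are therefore bounded by $C\nu$, and we argue on that event. Estimates are truncated at $\pm R$ and inputs at $\pm1$, so such exceptional events add only $O(1/n)$ to the risk.

It suffices to estimate $\theta$ on an equally spaced grid. If the spacing is $H$, piecewise Lagrange interpolation multiplies the maximal error by at most $C$ and adds at most $CH^\alpha$.

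For a "target" polynomial $\pi$ of degree less than $p$, define the scaled deviation $\xi$ by $\xi_j=h^{j-p}(w-\pi)^{(j)}$, $0\le j<p$.

LEMMA 2. *Suppose $\rho\le1$, $\nu\le\rho h^\alpha$, and the coefficients of $\pi$ are bounded by $C\rho$. There is a feedback rule on $[t,t+2h]$, with $u=0$ on $[t,t+h]$, such that*

$$|\xi(t+2h)|\le C(h|\xi(t)|+\rho),\qquad|u|\le C(|\xi(t)|+\rho).$$

PROOF. In the time variable $t/h$ we have $\xi_j'=\xi_{j+1}$ for $j<p-1$, and $\xi_{p-1}'=u-\theta\cdot x$. Also $|x|\le C(\rho+h|\xi|)$.

On $[t,t+h]$ the function $w$ coincides with a free solution of norm at most $C(\rho+h|\xi(t)|)$. By Lemma 1, the reading from this interval gives $\xi(t)$ with an error of at most that order.

The system without the term $\theta\cdot x$ is controllable and does not involve $h$. On $[t+h,t+2h]$ apply an input, linear in the estimate of $\xi(t)$, that would bring this system from the estimated value at time $t$ to $0$ at time $t+2h$. Both bounds follow from Gronwall's inequality. ∎

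THEOREM 1. *Under* (i)–(iii), *if $m<p$ then $r_n^F\le C(\log n/n)^{\gamma_F}$.*

PROOF. Let $\rho=c_1h^q$ with $c_1$ small, and define $h$ by $\nu=\rho h^\alpha$. Then $h^\alpha\asymp(\log n/n)^{\gamma_F}$. Call one application of Lemma 2 a step, and divide $[0,1]$ into cycles of $(q+1)^2$ steps.

Run $k$ starts in the state of $\rho t^{k-1}$. For $k\ge2$ it keeps this polynomial as its target. In the cycle beginning at $t_*$, run 1 devotes $q+1$ steps to each of the targets

$$\rho,\qquad\rho+\rho(t-t_*)^j\quad(m\le j<p).$$

A change of target changes $\xi$ by at most $C\rho h^{m-p}=Cc_1$. By Lemma 2 and induction, $|\xi|\le Cc_1$ at the start of every step. Thus $|u|\le1$ if $c_1$ is small. After $q$ steps with one target we have $|\xi|\le C\rho$.

In the first half of the next step, $w$ therefore coincides with a free solution $f$ whose state at $t_*$ is that of the target plus $O(\rho h)$. Each cycle provides $p$ such solutions in all. They satisfy

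$$\sum_{j<p}f^{(j)}(t_*)\,\theta_j(t_*)=-f^{(p)}(t_*).$$

After division by $\rho$, the matrix of this system is within $O(h)$ of a bounded triangular matrix with diagonal entries $j!$. By Lemma 1, the readings at $t_*$ give all the $f^{(j)}(t_*)/\rho$ with error $O(h^\alpha)$. Solving the estimated system gives $\theta(t_*)$ with error $O(h^\alpha)$. ∎

For the open-loop design we need the response to a short pulse. Let $\Phi(t,s)$ be the transition matrix of the state, and let $e$ be the coordinate vector belonging to $w^{(p-1)}$.

LEMMA 3. *For $1\le l\le p$ and $|s-t|\le Ch$,*

$$(\Phi(t,s)e)_{p-l}=\sum_{a=1}^{A+1}T_{al}(t)\frac{(t-s)^{a-1}}{(a-1)!}+O(h^{l+\alpha}),$$

*where $|T_{al}|\le C$, $T_{ll}=1$, and $T_{al}=0$ for $a<l$.*

PROOF. Use the state variables $h^{j-p}w^{(j)}$ and the time variable $t/h$. The system matrix becomes the shift matrix plus $O(h)$. It changes by $O(h^{1+\alpha})$ when $\theta$ is replaced by its Taylor polynomial at $t$. The quantity $h^{1-l}(\Phi(t,s)e)_{p-l}$ is an entry of the rescaled transition matrix, so it also changes by $O(h^{1+\alpha})$.

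For polynomial coefficients, $\Phi(t,s)$ is smooth in $s$, and we expand it by Taylor's formula. The same rescaling, with $h=|t-s|\to0$, shows that the leading term is $(t-s)^{l-1}/(l-1)!$. ∎

THEOREM 2. *Assume* (i)–(iii). *If $\alpha>q-3/2$, then $r_n^O\le C(\log n/n)^{\gamma_F}$. If $q/2-1<\alpha\le q-3/2$, then $r_n^O\le n^{-\gamma_O}(\log n)^C$.*

PROOF. We may assume $m\le p$. Put $\rho=c_2\max(h^q,h^{\alpha+3/2}\log n)$ with $c_2$ small, and define $h$ by $\nu=\rho h^\alpha$.

*The slow inputs.* Give run $k$ the input $\rho(k\lambda)^pe^{k\lambda t}$ and the initial state of $\rho e^{k\lambda t}$. Call the solution $\rho s_k$. Let $v=s_k-e^{k\lambda t}$ and $V=\sup e^{-k\lambda t}|v^{(p)}|$. Then $|v^{(j)}|\le V(k\lambda)^{j-p}e^{k\lambda t}$, and (1) gives $V\le C(\lambda^{p-1}+V/\lambda)$. Hence

$$s_k^{(j)}=(k\lambda)^je^{k\lambda t}(1+O(1/\lambda)).$$

Fix $\lambda$ large. By comparison with a Vandermonde matrix, $(s_k^{(j)}(t))_{k\le m,\,j<m}$ has a uniformly bounded inverse.

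*The pulses.* If $q\ge1$, choose $\varphi$ supported in $\bigcup_{a=1}^{q+1}[2a-1,2a]$ so that, for $0\le l\le A$,

$$\int_0^{2a}\varphi(\tau)\frac{(-\tau)^l}{l!}\,d\tau=\begin{cases}c_1\delta_{l,a-1},&1\le a\le q,\\0,&a=q+1.\end{cases}$$

Take $c_1>0$ so small that $|\varphi|\le1/2$. Let $t_i=(2q+2)ih$. Add $\sum_i\omega_i\varphi((t-t_i)/h)$ to the input of run 1, where the $\omega_i$ are independent random signs.

By Lemma 3 and variation of constants, the $i$th pulse leaves behind a free solution $\omega_ig_i$, where $g_i$ is nonrandom and has norm $O(h^{2+\alpha})$. Let $f_i=\rho s_1+\sum_{i'<i}\omega_{i'}g_{i'}$. By Hoeffding's inequality we may assume that, for all $i$,

$$\|f_i-\rho s_1\|_{C^{p+\alpha}}\le Ch^{\alpha+3/2}(\log n)^{1/2}=o(\rho).$$

On $[t_i+2ah,t_i+(2a+1)h]$, $0\le a\le q$, we have $w_1=f_i+\omega_if_{ia}$. Here $f_{i0}=0$, and for $a\ge1$ the function $f_{ia}$ is a nonrandom free solution with

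$$f_{ia}^{(p-l)}(t_i)=c_1h^aT_{al}(t_i)+O(h^{l+1+\alpha}),\qquad1\le l\le p.\tag{6}$$

In particular its norm is $O(h^a+h^{2+\alpha})$.

*The coefficients $\theta_m,\dots,\theta_{p-1}$.* For $1\le a,l\le q$ put

$$B_{al}=h^{-l}f_{ia}^{(p-l)}(t_i)/c_1,\qquad y_a=-f_{ia}^{(p)}(t_i)/c_1,\qquad z_l=h^l\theta_{p-l}(t_i).$$

By (1) and (6), $y=Bz+O(h^{q+2+\alpha})$.

Subtract the reading at $t_i$ for $a=0$ from the other readings, and multiply by $\omega_i$. This yields estimates $\hat B$ and $\hat y$. By Lemma 1, each error in row $a$ is the sum of two terms. One is nonrandom and is $O(h^{a+\alpha}+h^{2+2\alpha})$. The other has the form $\omega_i(\ell(f_i)+G)$ and is $O(\rho h^\alpha)$, hence $O(h^{1+\alpha})$.

Accordingly write $\hat y-\hat Bz=b+\mu_i$, with $b$ nonrandom. Let $\bar B$ be the nonrandom part of $\hat B$. Both $\hat B$ and $\bar B$ are within $O(h^{1+\alpha})$ of the triangular matrix $(h^{a-l}T_{al})$. The inverse of that matrix has $(l,a)$ entry $O(h^{l-a})$ for $a\le l$, and $0$ otherwise. Thus $\hat z=\hat B^{-1}\hat y$ satisfies

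$$h^{-l}\hat z_l-\theta_{p-l}(t_i)=h^{-l}(\bar B^{-1}\mu_i)_l+O(h^\alpha+h^{2\alpha+2-q}).\tag{7}$$

If $\alpha>q-3/2$, then $\rho=c_2h^q$. In this case (7) is $O(h^\alpha)$, and $h^\alpha\asymp(\log n/n)^{\gamma_F}$.

In the other case $\rho=c_2h^{\alpha+3/2}\log n$ and $h\le Cn^{-1/(2p+4\alpha+4)}$. Put

$$H=h^{(2\alpha+2-q)/(\alpha+1/2)}\log n\ \ge\ h\log n.$$

At each point of a grid of spacing $H$, average the estimates at the $t_i$ within distance $H$. Use the local least squares weights of degree $A$, which are $O(h/H)$.

Replace $\mu_i$ by $0$ when the bounds on $f_i$ or $G$ fail. Given the noise, the $\mu_i$ are then martingale differences bounded by $C\rho h^\alpha$. By Azuma's inequality, outside an event of probability $O(1/n)$ the error at all grid points is at most

$$C\big(H^\alpha+h^{2\alpha+2-q}+\rho h^{\alpha-q}(h\log n/H)^{1/2}\big)\le H^\alpha(\log n)^C\le n^{-\gamma_O}(\log n)^C.$$

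*The coefficients $\theta_0,\dots,\theta_{m-1}$.* The functions $f_i,\rho s_2,\dots,\rho s_m$ satisfy (1) with the known slow inputs. (If $q=0$, take $f_i=\rho s_1$.) The readings from $[t_i,t_i+h]$ give their derivatives at $t_i$ with error $O(\rho h^\alpha)$. Their derivatives of order less than $m$ form a matrix whose inverse is $O(1/\rho)$. Insert the estimates of $\theta_m,\dots,\theta_{p-1}$ in these $m$ equations and solve. The error is at most $C$ times the sum of $h^\alpha$ and the error already found. ∎

**3. A lower bound for feedback designs.** The usual comparison of finitely many alternatives is difficult here, because the perturbations that a design fails to detect depend on the design, and hence on the noise. We reduce the problem instead to one about exact measurements.

Say that a function on an open cube has *size* at most $r$ if it is $C^\infty$ and its graph is defined by a Boolean combination of at most $r$ polynomial inequalities of degree at most $r$. By the Tarski–Seidenberg theorem (Bochnak, Coste and Roy (1998)), a projection of such a set has a description of the same kind, with a bound depending only on $r$ and the dimension. Consequently, partial derivatives, compositions and implicit functions formed from functions of bounded size have bounded size.

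LEMMA 4. *Let $z$ be uniform on $(0,1)^D$. Suppose $\hat z$ is computed from the exact values at $z$ of $k<D$ functions of size at most $r$, each chosen in the light of the preceding values. Then $E|\hat z-z|\ge c(D,r)>0$.*

Some restriction on the functions is necessary, since about $\log_2D$ adaptive continuous measurements give any desired accuracy (Krieg, Novak and Ullrich (2024)).

PROOF. Constants here depend on $D$ and $r$. We first show that if $g$ has bounded size, there is a subcube of side at least $c$ on which either $g\equiv0$, or $\lambda\le|g|\le C\lambda$ for some $\lambda>0$.

The graph of $g$ has empty interior. It therefore lies in the zero set of a nonzero polynomial $\sum_ia_i(z)y^i$ of bounded degree. Apply equivalence of norms to the nonzero $a_i$ in turn. This gives a subcube of side at least $c$ on which each satisfies $\lambda_i\le|a_i|\le2\lambda_i$, with $\lambda_i>0$.

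Where $g\ne0$, the two largest terms $|a_ig^i|$ are nonzero and have bounded ratio. Thus $\log|g|$ is within $C$ of one of the numbers $(j-i)^{-1}\log(\lambda_i/\lambda_j)$. Since $|g|$ maps the subcube onto an interval, the assertion follows.

We now use induction on $k$, the case $k=0$ being clear. Let $F$ be the first function measured, and apply the assertion to its partial derivatives in turn. If $F$ is constant on the resulting subcube $Q$, condition on $z\in Q$. The first measurement is then void, and the induction hypothesis applies.

Otherwise we may assume that $\partial_DF\ge\lambda$ and $|\nabla F|\le C\lambda$ on $Q$. Write $z=(z',z_D)$. The map $z\mapsto(z',F(z))$ is one-to-one on $Q$, with Jacobian at most $C\lambda$. Its image contains a set $Q'\times J$, where $Q'$ is a cube of side at least $c$ and $J$ is an interval of length at least $c\lambda$. Hence

$$E|\hat z-z|\ge\frac1{C\lambda}\int_J\int_{Q'}|\hat z'-z'|\,dz'\,dy.$$

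For fixed $y=F(z)$, the other $k-1$ measurements are functions of $z'\in Q'$ of bounded size. By induction the inner integral is at least $c$. ∎

THEOREM 3. *Under* (i)–(iii), *$r_n^F\ge c(\log n/n)^{\gamma_F}$.*

PROOF. Let $h$ be the largest multiple of $1/n$ with $nh^{2\alpha+2p+2q+1}\le\varepsilon\log n$. The constant $\varepsilon$ will be chosen small. Divide $[0,1]$ into $\lfloor1/h\rfloor$ windows of length $h$, and put $\theta=0$ on what remains.

Let $N=2mp+1$ and $j_0=\min(m,p-1)$. On a window, with local coordinate $\tau\in[0,1]$, put

$$\theta_j=h^\alpha\chi(\tau)\sum_{a<N}z_{ja}\tau^a\quad(j\le j_0),\qquad\theta_j=0\quad(j>j_0).$$

The vector $z$ is uniform on $(0,1)^D$, $D=(j_0+1)N$, independently for different windows. The nonzero function $\chi\in C_c^\infty(0,1)$ is so small that $\theta\in\Theta$.

*Reduction to polynomials.* On a window, let $w^0$ solve $(w^0)^{(p)}=u$ from the entering state. Let $Tf$ be the $p$-fold integral of $-\sum_j\theta_jf^{(j)}$ from the left endpoint. Then $w=\sum_{a\ge0}T^aw^0$, and

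$$|(Tf)^{(j)}|\le Ch^{\alpha+p-j}\max_{j'\le j_0}\sup|f^{(j')}|,\qquad j<p.\tag{8}$$

Truncate the series after $a=r$ in every window, and carry the resulting state forward. For a sufficiently large constant $r$, this changes the solution by $O(n^{-2})$, whatever the input. By the chain rule for relative entropy, the law of the data changes by $o(1)$ in total variation. We work with the truncated system. Its exit state from a window is a polynomial in $z$ of degree at most $r$, with coefficients determined by the entering state and the input.

If $q\ge1$, let $P$ be the Taylor polynomial of $w^0$ of degree $p-1$ at the left endpoint. If $q=0$, let $P=0$. The sum $\sum_j\theta_jP^{(j)}$ is $\chi$ times a polynomial of degree less than $N+p$. So $TP$ is determined by a list $L(z)$ of $N+p$ linear functionals, which depend only on the entering state. The list is empty if $q=0$.

Write the solution on the window as $w^0+TP+\Delta$. By (8), $|\Delta|\le Ch^{\alpha+p+q}$. At each time, $\Delta$ is a polynomial in $z$ of degree at most $r$, so its coefficients obey the same bound.

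*Splitting.* Condition on everything that precedes a given window of a given run, including the entering state. Let $\mathbb P_z$ be the law of the observations in the window. Let $\mathbb P_*$ be their law when $\Delta$ is omitted; it depends on $z$ only through $L(z)$. Then

$$\log\frac{d\mathbb P_z}{d\mathbb P_*}=\sum_i\xi_i\Delta_i(z)-\tfrac12\sum_i\Delta_i(z)^2.$$

Here the $\xi_i$ are independent standard normal under $\mathbb P_*$, and the $\Delta_i$ are predictable.

The second sum is at most $C\varepsilon\log n$. The first is a polynomial in $z$, and each of its coefficients has mean zero and variance at most $C\varepsilon\log n$. By Chebyshev's inequality, these coefficients are all at most $C(\varepsilon\log n)^{1/2}$ in absolute value on an event of $\mathbb P_*$-probability at least $1/2$. Let $\mathbb Q$ be $\mathbb P_*$ conditioned on that event. Then $\mathbb P_z\ge\delta\,\mathbb Q$ with $\delta=n^{-C\varepsilon}$, and $\mathbb Q$ depends on $z$ only through $L(z)$.

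We now use the splitting device familiar from Markov chain theory (Nummelin (1978)). For each run and window, toss an independent coin with success probability $\delta$. Draw the observations from $\mathbb Q$ on success, and from $(\mathbb P_z-\delta\mathbb Q)/(1-\delta)$ on failure. This generates the data with the correct law. Fix $\varepsilon$ so small that $\delta^m/h\to\infty$. Then, with probability tending to one, some window has $m$ successes.

*Conclusion.* Condition on the coins, and take the first such window. Condition also on the parameters of all other windows and on all auxiliary randomization. The vector $z$ of the chosen window is still uniform. The entire data depend on it only through $L(z)$ and the exit state, in each of the $m$ runs.

These are adaptively chosen polynomial measurements of degree at most $r$. Their number is $m(N+2p)<(m+1)N=D$ if $q\ge1$, and $mp<D$ if $q=0$. By Lemma 4, any estimates $\hat z$ with values in the closed cube satisfy $E\max|\hat z-z|\ge c$, the maximum being over windows. This loss is bounded, so the inequality also holds for the untruncated system.

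Given $\hat\theta$, choose $\hat z$ in each window by best uniform approximation. Then $\max|\hat z-z|\le Ch^{-\alpha}\sup|\hat\theta-\theta|$, and the theorem follows. ∎

**4. A lower bound for open-loop designs.** In this section $\alpha<q-3/2$, so $m=p-q\le p-2$. Fix a noninteger $s$, on which the constants may depend, and put

$$\alpha+\tfrac12<s<\min(\alpha+1,q-1),\qquad\beta=q-1-s>0,\qquad K=\lceil(\log n)^2\rceil.$$

Let $\|f\|_r^2=(2\pi)^{-1}\int(1+\omega^2)^r|\hat f(\omega)|^2d\omega$ be the squared Sobolev norm of order $r$. For an interval $I$, let $\|f\|_{r,I}$ be the least norm of an extension of $f|_I$. We use the following standard facts (Triebel (1983), Dupont and Scott (1980)).

(a) For $r>1/2$, the space of order $r$ is an algebra of bounded functions. For $I\subset[0,1]$ we have $\|gf\|_{-s,I}\le C\|g\|_{C^{1+\alpha}}\|f\|_{-s,I}$, because $s<1+\alpha$.

(b) Let $k=\lfloor\beta\rfloor$ and
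$$|f|_{\beta,I}^2=\iint_{I\times I}\frac{|f^{(k)}(t)-f^{(k)}(t')|^2}{|t-t'|^{1+2(\beta-k)}}\,dt\,dt'.$$
Then $|f|_{\beta,\mathbb R}\le C\|f\|_\beta$. Also $\|f-\pi\|_{\beta,(0,1)}\le C|f|_{\beta,(0,1)}$ for some polynomial $\pi$ of degree at most $k$.

(c) A bounded function $f$ on $I\subset[0,1]$ has a $j$-fold primitive on $I$ with an extension $U$, linear in $f$, such that $\|U\|_{r+j}\le C\|f\|_{r,I}$. It is obtained from the extension of least norm by alternately multiplying by a fixed cutoff and integrating.

Let $B$ be two-sided Brownian motion, and define the stationary Gaussian process

$$Z(t)=\frac1{\Gamma(s)}\int_{-\infty}^t(t-r)^{s-1}e^{-(t-r)}\,dB(r).$$

Its paths lie in $C^\alpha$, and $E(\int Zf)^2=\|f\|_{-s}^2$.

LEMMA 5. *If $U$ is bounded on $I\subset[0,1]$, then $E\|ZU\|_{-s,I}^2\le C\|U\|_{-s,I}^2$.*

*Further, let $f$ be a smooth adapted process that vanishes on $(-\infty,0]$ and always satisfies $\|f\|_{s,(-\infty,1)}\le\varepsilon$. Then the laws of $Z$ and $Z+f$ on $[0,1]$ are within $\varepsilon$ in total variation.*

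PROOF. Choose an orthonormal system $f_k\in C_c^\infty(I)$, in the norm of order $s$, whose span is dense in $C_c^\infty(I)$. By duality,

$$E\|ZU\|^2_{-s,I}=\sum_kE\Big(\int ZUf_k\Big)^2=\sum_k\|Uf_k\|_{-s}^2.$$

Extend $U$ with least norm. The last sum is at most the squared Hilbert–Schmidt norm of multiplication by $U$, from order $s$ to order $-s$. Since $2s>1$, this is

$$C\iint(1+\omega^2)^{-s}(1+(\omega-\omega')^2)^{-s}|\hat U(\omega')|^2\,d\omega\,d\omega'\le C\|U\|_{-s}^2.$$

For the second assertion, note that $(1+d/dt)^s$ is causal and is an isometry from order $s$ onto $L^2$. Thus $g=(1+d/dt)^sf$ is adapted, and $\int_0^1g^2\le\varepsilon^2$. The process $Z+f$ results from replacing $dB$ by $dB+g\,dt$. Girsanov's theorem bounds the relative entropy by $\varepsilon^2/2$, and Pinsker's inequality finishes the proof. ∎

The prior constructed below does not depend on the design. We may therefore condition on the randomization and treat the inputs and initial states as fixed. All bounds will be uniform in them.

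Write $u$ and $w$ for the column vectors of the $m$ inputs and solutions. Let $M=(w,w',\dots,w^{(m-1)})$ be the $m\times m$ Wronskian matrix. Divide $[0,1]$ into equal consecutive intervals $I_1,\dots,I_K$, and for $a\in\mathbb R^m$ put

$$|a|_i=\|a\cdot u\|_{-s-1,I_i}.$$

Allowing $|u_k|\le2$, we may assume that

$$n^{-2m-1}|a|\le|a|_i\le C|a|.\tag{9}$$

To see this, take smooth bumps $f_1,\dots,f_m$ with disjoint supports in $I_i$, of unit $L^2$ norm and with $\|f_k\|_{s+1}\le K^C$. Adding $zf_k$ to $u_k$, for each $k$, adds $z$ times the identity to the bounded matrix $(\int u_kf_l)$. For some $z\in[0,n^{-2}]$ its determinant is then at least $cn^{-2m}$ in absolute value, which gives (9). Doing this in every $I_i$ changes the solutions by $O(Kn^{-2})$. The law of the data therefore changes by $o(1)$, uniformly on $\Theta$.

Call $i$ *regular* if, for every set $S$ of fewer than $3p$ indices and every $a$,

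$$|a|_i^2\le\sum_{l<i,\ l\notin S}|a|_l^2.$$

LEMMA 6. *All but $O(\log n)$ of the indices are regular.*

PROOF. We use a determinant-doubling argument of the kind common in the theory of linear bandits. Keep $3p$ groups of indices, initially empty. The form of a group is the sum of $|a|_l^2$ over its members. Take the indices in increasing order, and put $i$ in the first group whose form does not dominate $|a|_i^2$, if there is one.

Each member after the first at least doubles the determinant of the group's form. By (9), each group has $O(\log n)$ members. An index left unassigned is dominated by $3p$ disjoint groups of earlier indices. One of these groups misses $S$, so the index is regular. ∎

We now let a random coefficient create a drift. Choose $i$ uniformly from $\{1,\dots,K\}$. Let $\zeta_i$ be a smooth cutoff on the scale $1/K$, equal to 1 to the left of $I_i$ and to 0 from the midpoint of $I_i$ onward. Put

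$$\theta_{p-1}=\vartheta=K^{-C_0}\zeta_iZ,\qquad\theta_j=0\quad(j<p-1).\tag{10}$$

Given $H\le K^{-2}$, choose a window $W=[t_0,t_0+H]$ uniformly among $\lfloor1/(2KH)\rfloor$ consecutive intervals in the second half of $I_i$. Its local coordinate is $\tau=(t-t_0)/H$. Superscripts in parentheses always denote derivatives in $t$.

The next lemma says that on $W$ every combination of the runs is close to a polynomial, relative to its own size.

LEMMA 7. *There are constants $C_0,C_1$, independent of $H$, for which the following holds with probability $1-o(1)$. The coefficients* (10) *lie in $\Theta$, the matrix $M(t_0)$ is invertible, and*

$$M(t_0)^{-1}w^{(m)}(t_0+H\tau)=\pi(\tau)+F(\tau),\qquad\|F\|_{\beta,(0,1)}\le K^{C_1}H^\beta.\tag{11}$$

*Here $\pi$ is a polynomial of degree less than $q$ with coefficients bounded by $K^{C_1}$.*

PROOF. *Step 1.* Let $U_{a,l}$ be the primitive of $a\cdot u$ on $I_l$ given by (c). Let $\mathcal G$ be the event that $\|Z\|_{C^\alpha}\le K$ and that $\|ZU_{a,l}\|_{-s,I_l}\le K|a|_l$ for all $a$ and $l$. Apply Lemma 5 and Markov's inequality to an orthonormal basis for each $|\cdot|_l$. This gives $P(\mathcal G)\to1$.

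On $\mathcal G$ we have $\|\vartheta\|_{C^\alpha}\le CK^{1+\alpha-C_0}$. Fix $C_0$ so large that this is $o(K^{-p})$.

Let $y=a\cdot w^{(p-1)}$ and $g=\exp\int_0^t\vartheta$, so that $(gy)'=g\,(a\cdot u)$. On $I_l$, $l<i$, we have the identity

$$a\cdot u=(gy)'-((g-1)U_{a,l})'+g\vartheta U_{a,l}.$$

On $\mathcal G$ the last two terms have norm $o(1)|a|_l$ in order $-s-1$, by (a). Hence

$$|a|_l\le C\|y\|_{-s,I_l},\qquad l<i.\tag{12}$$

*Step 2.* Fix a regular $i$ and a window. Suppose $\mathcal G$ holds and $|a|_i=1$. Let $e\in\mathbb R^m$ be a unit vector, and let $Z'$ be an independent copy of $Z$. By variation of constants, the derivative of $e^TM(t_0)^Ta$ with respect to $Z$, in the direction $Z'$, is

$$-K^{-C_0}\int_0^{t_0}\psi\,\zeta_i\,y\,Z'\,dt,\qquad\psi(t)=\sum_{j<m}e_j\Phi_{j,p-1}(t_0,t).\tag{13}$$

We have $\|\psi\|_{C^{1+\alpha}}\le C$. Moreover, $\psi$ is uniformly within $o(K^{-p})$ of the polynomial $\sum_je_j(t_0-t)^{p-1-j}/(p-1-j)!$. Factoring this polynomial shows that $|\psi|\ge cK^{-p}$ on all but at most $3(p-1)$ of the intervals $I_l$.

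Since $i$ is regular, one of the remaining intervals has $l<i$ and $|a|_l\ge K^{-1/2}$. On it, $1/\psi$ agrees with a function of $C^{1+\alpha}$ norm at most $K^C$. By (a) and (12), $\|\psi y\|_{-s,I_l}\ge K^{-C}$. Consequently, given $Z$, the variable (13) is centered normal with standard deviation at least $K^{-C}$.

*Step 3.* We deduce that, with probability $1-o(1)$,

$$|a|_i\le K^C|M(t_0)^Ta|\qquad\text{for all }a.\tag{14}$$

The argument adapts the rotation method of Kane (2011).

Expand $M(t_0)$ in its Picard series in $\vartheta$. The $k$th term is homogeneous of degree $k$ and is at most $C\sup|\vartheta|^k/k!$. Truncate after degree $K$. Let $\mathcal M(Z)$ be the matrix of the truncated map $a\mapsto M(t_0)^Ta$, in coordinates for $a$ that make $|\cdot|_i$ Euclidean. By (9), on $\mathcal G$ the truncation error is $O(n^{2m+1}/K!)$. The error in the derivative is at most of this order times $\sup_{[0,1]}|Z'|$. Both are negligible.

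For $\delta>0$ let

$$X=\begin{pmatrix}\mathcal M\\\delta I\end{pmatrix},\qquad\Pi=X(X^TX)^{-1}X^T.$$

Along the path $Z\cos\lambda+Z'\sin\lambda$, each entry of the projection $\Pi$ is bounded by 1 and is a ratio of trigonometric polynomials in $\lambda$ of degree at most $2mK$. Its total variation over a period is therefore at most $CK$. For every $\lambda$, the path and its derivative have the joint law of $(Z,Z')$. Writing a dot for the derivative at $\lambda=0$, we conclude that $E|\dot\Pi|\le CK$.

Suppose the least singular value $\mu$ of $\mathcal M$ is at most $\delta$. Take unit vectors with $\mathcal Ma=\mu e$ and $\mathcal M^Te=\mu a$. The vector $v=(\delta e,-\mu a)$ is orthogonal to the range of $X$. Since $\dot\Pi X=(I-\Pi)\dot X$,

$$\delta\,|e^T\dot{\mathcal M}a|=|v^T\dot\Pi Xa|\le2\delta^2|\dot\Pi|.$$

The vectors $a,e$ depend only on $Z$. Taking expectations and using Step 2 gives $P(\mathcal G,\ \mu\le\delta)\le K^C\delta$. Choosing $\delta$ to be a sufficiently high power of $1/K$ proves (14). By Lemma 6, (14) also holds with probability $1-o(1)$ when $i$ is random.

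*Step 4.* On the second half of $I_i$ we have $w^{(p)}=u$. Since $p-s-1=m+\beta$, (c) gives there

$$a\cdot w=P_a+Q_a,\qquad\|Q_a\|_{m+\beta}\le C|a|_i,$$

where $P_a$ is a polynomial of degree less than $p$. Both terms are linear in $a$ and do not depend on $t_0$.

The $P_a$ lie in an $m$-dimensional space of polynomials. The Wronskian of an orthonormal basis of this space is a polynomial of bounded degree, and its norm is at least $c$ by compactness. With probability $1-O(1/K)$, the point $t_0$ is at distance at least $K^{-2}$ from its zeros. In that case

$$\|P_a\|\le K^C\max_{j<m}|P_a^{(j)}(t_0)|\le K^C\big(|M(t_0)^Ta|+C|a|_i\big)\le K^C|M(t_0)^Ta|.$$

By (b), the sum over all windows of $\int_W|Q_a^{(m)}|^2+|Q_a^{(m)}|_{\beta,W}^2$ is at most $C|a|_i^2$. Apply Markov's inequality to an orthonormal basis. With probability $1-O(1/K)$, the term for the chosen window is at most $K^2H|a|_i^2$ for all $a$. As a function of $\tau$, $Q_a^{(m)}$ then has $L^2$ norm at most $K|a|_i$ and seminorm at most $KH^\beta|a|_i$.

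Now take for $a$ each row of $M(t_0)^{-1}$, so that $|M(t_0)^Ta|=1$. Then (b) and (14) give (11). ∎

We next fix the window length $H$ and a finer scale $h$. If $s>\beta$, put $\kappa=s/(s-\beta)$ and define them by

$$h=H^\kappa,\qquad nH^{2\alpha+1}h^{2p+2q}=1.$$

If $s\le\beta$, take $h=1/n$ and $H=K^{-C_1-2}$. In both cases $h\ge1/n$, $H\le K^{-C_1-2}$, and, with $\eta=h/H$,

$$\eta\le n^{-c},\qquad H^\beta\eta^{-(s-\beta)_+}\le1,\qquad nH^{2\alpha+1}h^{2p+2q}\le1.\tag{15}$$

Let $\varepsilon=K^{-2}H^\alpha$ and $\phi=K^{-C_1}\varepsilon\chi(\tau)$, where $\chi\in C_c^\infty(1/4,1/2)$ has maximum 1. Let $\chi_1\in C_c^\infty(0,1)$ equal 1 on $[1/4,3/4]$. Write $w[z,\phi]$ for the solutions obtained when (10) is modified on $W$ by setting $(\theta_0,\dots,\theta_{m-1})=z(\tau)$ and $\theta_m=\phi(\tau)$.

The next lemma hides $\phi$ by a small causal change in $z$.

LEMMA 8. *Suppose the conclusion of Lemma 7 holds, and let $z$ be continuous with $|z|\le1$. There is a smooth $b:[0,1]\to\mathbb R^m$, vanishing for $\tau\le1/4$, such that $b(\tau)$ depends only on the restriction of $z$ to $[0,\tau]$, and*

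$$\|b\|_{s,(0,1)}\le C\varepsilon,\qquad\big|w[z+\chi_1b,\phi]-w[z,0]\big|\le C\varepsilon h^{p+q}1_W+Cn^{-2}.$$

PROOF. *Construction.* Fix an integer $A\ge p+q$ with $\eta^{A-p}\le h^q$, as (15) permits. Take $k\in C_c^\infty(1,2)$ with $\int r^lk(r)\,dr=\delta_{l0}$ for $0\le l\le A$, and put

$$Sf(\tau)=\int k(r)f(\tau-\eta r)\,dr.$$

This operator reproduces polynomials of degree at most $A$. Taking Fourier transforms gives

$$\|Sf\|_s\le C\eta^{-(s-r)_+}\|f\|_r,\qquad\|f-Sf\|_1\le C\eta^\beta\|f\|_{1+\beta}.\tag{16}$$

Let $w=w[z,0]$, let $M$ be its Wronskian matrix, and let $\bar M=SM$. We show below that $\bar M$ is invertible for $\tau\ge1/8$. Define $v,b,d,e$ to vanish for $\tau\le1/4$ and, with $V=(v,\dots,v^{(m-1)})$, to satisfy

$$\begin{aligned}b&=-\bar M^{-1}Sd,&v^{(p)}&=Sd-d,\\d&=\phi w^{(m)}+e,&e&=(M-\bar M)b+V(z+b)+\phi v^{(m)}.\end{aligned}\tag{17}$$

The operator $S$ has delay at least $\eta$. On each successive interval of length $\eta$, therefore, $Sd$ and $b$ are already known, and (17) is a linear differential equation for $v$. So (17) has a unique solution, it depends causally on $z$, and $b$ is smooth. Substitution in (1) shows that $w+v=w[z+b,\phi]$ on $W$.

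The moment conditions give

$$v^{(j)}(\tau)=h^{p-j}\int_0^2k_j(r)\,d(\tau-\eta r)\,dr,\qquad j<p.\tag{18}$$

Here the $k_j$ are bounded kernels, and the moments of $k_0$ vanish up to order $A-p$.

*The size of $b$.* Multiplying $w,v,d,e$ by a constant invertible matrix preserves (17) and leaves $b$ unchanged. For this part of the proof we may thus suppose that $M(t_0)=I$.

By (11) and Gronwall's inequality, the $p$th derivative of $w[z,0]-w[0,0]$ is bounded on $W$. Since $q>\beta$, (11) remains true for $w[z,0]$, up to a constant factor.

Integrating (11) expresses $M-I$ as a sum of two terms. One is a polynomial of degree less than $p$ with coefficients $O(K^{C_1}H)$. The other has norm $O(K^{C_1}H^{1+\beta})$ in order $1+\beta$. By (15) and (16),

$$\|\bar M-I\|_{s,(1/8,1)}=o(1),\qquad\sup_{[1/8,1]}|M-\bar M|\le Ch^\beta.$$

By (a), $\bar M^{-1}$ exists and has bounded norm in order $s$.

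Suppose $|b|\le1$ on $[0,\tau_1]$. On that interval (17) and (18) give

$$|e(\tau)|\le Ch^\beta\int_0^2|d(\tau-\eta r)|\,dr.\tag{19}$$

Hence the $L^2(0,\tau_1)$ norms of $d$ and $e$ are at most $C\varepsilon$ and $C\varepsilon h^\beta$.

Up to time $\tau_1+\eta$, the function $Sd$ agrees with $S(\phi\pi+\phi F+e1_{[0,\tau_1]})$. By (15) and (16), the latter has norm in order $s$ at most

$$C\varepsilon\big(1+H^\beta\eta^{-(s-\beta)_+}+h^\beta\eta^{-s}\big)\le C\varepsilon.$$

The same bound follows for $b$, with $C$ independent of $\tau_1$. In particular $|b|\le C\varepsilon\le1$ up to time $\tau_1+\eta$. By induction, $\|b\|_{s,(0,1)}\le C\varepsilon$.

For $\tau\ge1/2$ we have $d=e$. There (19) gives both $|d|\le C\eta^{-1/2}$ and $|d(\tau)|\le\frac12\sup_{[\tau-2\eta,\tau]}|d|$. Since $\eta\le n^{-c}$, it follows that $b$ and the state of $v$ are $O(n^{-2})$ for $\tau\ge3/4$.

*The size of $v$.* Return to the original normalization. The last conclusion persists because $M(t_0)$ is bounded. Now $|w^{(j)}|\le C$ for $j\le p$, so $|M-\bar M|\le Ch^{q+1}$. From (17) and (18),

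$$\sup|e|\le Ch^q(\varepsilon+\sup|d|),\qquad\sup|d|\le C\varepsilon+\sup|e|.$$

Thus $|e|\le C\varepsilon h^q$.

As a function of $\tau$, $w^{(m)}$ is a bounded polynomial plus a remainder whose derivatives up to order $q$ are $O(H^q)$. The vanishing moments of $k_0$ therefore give

$$|v|\le C\varepsilon h^p(\eta^{A-p}+\eta^qH^q+h^q)\le C\varepsilon h^{p+q}\qquad\text{on }W.$$

After $W$ the two solutions differ by $O(n^{-2})$. Replacing $b$ by $\chi_1b$ makes a further change of $O(n^{-2})$. ∎

THEOREM 4. *Assume* (i)–(iii) *and $\alpha<q-3/2$. Then $r_n^O\ge n^{-\gamma_O-o(1)}$. If also $\alpha<q/2-1$, then $r_n^O\ge(\log n)^{-C}$.*

PROOF. Draw $i$, $W$ and $\theta_{p-1}$ as above. On $W$ let

$$(\theta_0,\dots,\theta_{m-1})=z=K^{-1}H^\alpha\chi_1(\tau)\tilde Z(\tau),$$

where $\tilde Z$ consists of $m$ new independent copies of $Z$. Consider the two priors obtained by taking $\theta_m=0$ and $\theta_m=\phi$. Each gives $\Theta$ probability $1-o(1)$.

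Condition on $i,W,\theta_{p-1}$, and suppose the conclusion of Lemma 7 holds. Construct $b$ by Lemma 8 from the pointwise projection of $z$ on the unit ball. This projection equals $z$ with probability $1-o(1)$.

Passing from $z$ to $z+\chi_1b$ adds to $\tilde Z$ an adapted process whose norm in order $s$ is at most $CKH^{-\alpha}\varepsilon=C/K$. Lemma 5 holds, with the same proof, for vector processes. Hence the laws of $z$ and $z+\chi_1b$ differ by $o(1)$ in total variation.

By Lemma 8 and (15), the sum of squared differences between $w[z+\chi_1b,\phi]$ and $w[z,0]$ over all sampling points is at most

$$CnH\varepsilon^2h^{2p+2q}+Cn^{-3}=o(1).$$

The laws of the data under the two priors therefore differ by $o(1)$ in total variation. No estimator can be within less than $\frac12\max\phi$ of both $0$ and $\phi$. It follows that

$$r_n^O\ge cK^{-C_1-2}H^\alpha.$$

If $\alpha<q/2-1$, we may choose $s\le(q-1)/2$. Then $s\le\beta$, so $H$ is a power of $1/K$, and both assertions follow.

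If $\alpha\ge q/2-1$, then $s>\beta$, $\kappa=s/(2s+1-q)$, and

$$H^\alpha=n^{-\alpha/(2\alpha+1+2\kappa(p+q))}.$$

As $s$ decreases to $\alpha+1/2$, the exponent tends to $-\gamma_O$. ∎

Theorems 1–4 prove (2)–(5). When $\gamma_O=0$, the upper bound in (4) is the trivial one, $r_n^O\le R$. At $\alpha=q-3/2$, the lower bound in (4) is Theorem 3.

**5. Consequences for identification.** One suitably controlled run is enough to identify an equation of any known order, with coefficients of any positive Hölder exponent. Each additional run lowers the denominator of $\gamma_F$ by two, until there are $p$ runs. Any further fixed number of runs affects only the constant.

Feedback does not improve the rate when $m\ge p-1$. For smaller $m$ its value depends on the smoothness. With a single run and Lipschitz coefficients, for example, the minimax exponents are as follows.

| Order $p$ | 1 | 2 | 3 | 4 | 5 | 6 |
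|---|---|---|---|---|---|---|
| Feedback | 1/5 | 1/9 | 1/13 | 1/17 | 1/21 | 1/25 |
| Open loop | 1/5 | 1/9 | 1/13 | 1/24 | 0 | 0 |

Whenever $\alpha<q/2-1$, as in the last column, an open-loop design needs at least $\exp(\epsilon^{-c})$ observations to reach a small risk $\epsilon$. This applies to all bounded inputs chosen in advance, including random binary signals and multisines. With feedback, $O(\epsilon^{-1/\gamma_F}\log(1/\epsilon))$ observations suffice, using kernel estimates of derivatives and a linear controller.

Several questions remain. We have not determined the factor $n^{o(1)}$ in (4). In particular, we do not know whether $r_n^O$ tends to zero at all when $\alpha\le q/2-1$. Our designs use the values of $\alpha$ and $R$. We have also assumed normal errors, whereas Schuster and Yakowitz required only a finite variance.
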